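# Spurious local minima in river pollution source identification: a space–time collinearity criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The mass, location and time of an instantaneous release into a river are commonly estimated by least squares. The loss is non-convex, and algorithms have been equipped with saddle-escaping and multi-start modules for that reason. In this paper, the sampling designs for which such traps exist are determined. A design with at least four readings has no spurious local minimum, for every true source and all positive weights, if and only if its points lie on a straight line in space–time. For one fixed sensor with at least three exact readings, the true source is the only upstream stationary point. Fitting extra sources creates no spurious stationary point. With arbitrary data, every stationary point in an upstream search box is optimal up to an explicit factor that does not depend on the number or spacing of the readings. Consequently, plain online gradient descent has cumulative regret $O(\log^2N)$ under sub-Gaussian noise. In contrast, adding the losses of two sensors can create a strict spurious local minimum, although neither loss has one.

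## 1 Introduction

After a spill into a river, responders need to know how much was released, where and when. Huang, Jiang and Liu (2020) estimate these quantities online. They apply projected gradient descent to a sliding-window least-squares loss derived from the advection-dispersion equation (ADE), and add random perturbations and multiple starts to cope with its non-convexity. Their analysis leaves open whether the loss has any saddle points or false minima. The following question is studied here: *for which placements of the readings in space and time do such traps exist?*

### 1.1 Pollution Source Identification

Earlier work falls into three groups.

1) *Uniqueness results.* El Badia, Ha-Duong and Hamdi (2005) identify a point source from time records on both sides of it. Jin and Zhou (2026) find sharp sensor counts for sustained heat sources observed through full time traces. Yang and Deng (2026) identify a constant source from readings at two times. Milnes and Perrochet (2007) recover a release location and time from an entire observed plume.

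2) *Local optimization.* Kathirgamanathan, McKibbin and McLachlan (2002) fit an instantaneous source by nonlinear least squares. Antil, Airaudo and Jain (2026) address the sensitivity to starting points by an adjoint-based initialization, which is tested numerically.

3) *Convex relaxation.* The source is replaced by an unknown measure (e.g., Mattuschka et al., 2026).

These works do not determine the stationary points of the three-parameter loss.

### 1.2 Non-convex Landscapes and Online Learning

For general non-convex losses, gradient methods control only the *local regret*, a sum of squared gradient norms (Hazan, Singh and Zhang, 2017). General methods for sublinear cumulative regret use global search, through an optimization oracle (Suggala and Netrapalli, 2020) or aggregation over a grid (Vovk, 1990). The cumulative regret bound of Huang, Jiang and Liu (2020) is $O(N)$.

Comparing the zeros of a residual with those of tangent functions is classical in nonlinear approximation (Rice, 1969; Braess, 1986). The closest landscape result known to me is that of Balanov and Bendory (2026). They bound a zero count from both sides to exclude spurious maxima of the population likelihood of univariate Gaussian mixtures with a known common variance. Here, that assumption would correspond to a known release time. Theorem 3.1 uses the same two-sided strategy, together with the heat-flow count of Kalai, Moitra and Valiant (2010), for unknown release times and finitely many readings.

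Proposition 3.4 is a variant of the tangential cone condition of Hanke, Neubauer and Scherzer (1995). That condition is local and uses the direction $x'-x$. The variant below chooses a different direction, and it holds globally and pointwise in time.

### 1.3 Contributions and Organization

The main contributions are as follows.

1. The single-sensor loss is shown to have no spurious stationary points upstream (Theorem 3.1). An approximation guarantee for arbitrary data (Theorem 3.5) and a regret bound (Theorem 3.6) are proved, both requiring only first-order stationarity.
2. The designs without spurious local minima are shown to be exactly the collinear ones (Theorem 4.1). In particular, pooling sensors creates traps (Theorem 4.2). So does unsteady flow, unless dispersion is proportional to velocity (Corollary 4.3).

Section 2 sets up the problem. Section 3 treats one sensor, and Section 4 treats general designs. Section 5 applies the results to the Truckee River parameters, and Section 6 concludes. All proofs are in the appendices.

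## 2 Preliminaries

### 2.1 Problem Settings

A *source* is a triple $x=(s,l,t)$ of mass, location and release time. Its *position* is $(l,t)$. At location $y$ and time $\tau>t$ it produces the concentration

$$C_x(y,\tau)=\frac{s}{A\sqrt{4\pi D(\tau-t)}}\exp\left[-\frac{(y-l-v(\tau-t))^2}{4D(\tau-t)}-k(\tau-t)\right]. \tag{1}$$

The area $A>0$, dispersion coefficient $D>0$, velocity $v$ and decay rate $k\ge0$ are known.

A *design* is a set of $w$ distinct points $P_i=(y_i,\tau_i)$. Given readings $c_i$ and weights $\omega_i>0$, the loss is

$$F(x)=\sum_{i=1}^w\omega_i\big(C_x(P_i)-c_i\big)^2,\qquad x\in\Omega:=\{s>0,\ l\in\mathbb R,\ t<\min_i\tau_i\}.$$

The window loss of Huang, Jiang and Liu (2020) is the case in which every $y_i$ is the location $l_m$ of sensor $m$ and $\omega_i=1/w$. The sources upstream of that sensor form the set $\Omega_m=\{x\in\Omega:l<l_m\}$.

The data are *exact* if $c_i=C_{x^*}(P_i)$ for a true source $x^*\in\Omega$. A stationary point or local minimum is then called *spurious* if $F>0$ there.

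### 2.2 Properties of the Concentration Curves

Put $\lambda=k+v^2/(4D)$ and $E(y,\tau)=e^{vy/(2D)-\lambda\tau}$. Expanding the square in (1) gives

$$C_x=E\,e^{b}\,(\tau-t)^{-1/2}\exp\left[-\frac{(y-l)^2}{4D(\tau-t)}\right],\qquad b=\log\frac{s}{A\sqrt{4\pi D}}-\frac{vl}{2D}+\lambda t. \tag{2}$$

At a fixed sensor, write $C_x(\tau)=C_x(l_m,\tau)$ and

$$z=l_m-l,\qquad a=z^2/(4D),\qquad u=\tau-t,\qquad \sigma=1/u.$$

The curve $C_x(\cdot)$ depends only on $(b,a,t)$, and these are smooth coordinates on $\Omega_m$. The corresponding quantities for $x'$ and $x^*$ carry primes and stars.

**Proposition 2.1.** *(i) The derivative of $\log C_x(\tau)$ in the direction $(\dot b,\dot a,\dot t)$ is*

$$g(\sigma)=\dot b-\dot a\sigma+\dot t\,(\sigma/2-a\sigma^2). \tag{3}$$

*If $a>0$, every polynomial of degree at most two arises from exactly one direction.*

*(ii) Let $\Delta=t'-t>0$ and $\zeta=\log(u/u')$, which decreases strictly in $\tau$. Then*

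$$\log\frac{C_{x'}}{C_x}=b'-b+\frac\zeta2-\frac{a'(e^\zeta-1)}{\Delta}+\frac{a(1-e^{-\zeta})}{\Delta}. \tag{4}$$

*The right side is strictly concave in $\zeta$ if $a'>0$, and strictly increasing if $a'\le0$.*

*(iii) Curves with different triples $(b,a,t)$ meet at most twice.*

## 3 The Single-Sensor Loss

In this section, all readings are taken by sensor $m$ at distinct times.

### 3.1 Stationary Points with Exact Data

The number of spills may be unknown in practice, so the first theorem allows $J\ge1$ fitted sources. Let $F_J$ be the loss on $\Omega_m^J$ obtained by replacing $C_x$ with $C_{x_1}+\dots+C_{x_J}$.

**Theorem 3.1.** *Let the data be exact, with $x^*\in\Omega_m$.*

*(i) For every $J$ and $w$, the loss $F_J$ vanishes at each of its stationary points.*

*(ii) If $w\ge2J+1$, then every stationary point satisfies $(l_j,t_j)=(l^*,t^*)$ for all $j$, and $\sum_js_j=s^*$.*

*(iii) If $w\ge3$, then $x^*$ is the only stationary point of $F$ in $\Omega_m$, and its Hessian is positive definite. If $w\le2$, the exact fits form a manifold of dimension $3-w$.*

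### 3.2 Stationary Points with Arbitrary Data

Noise or the faces of a search box could create new stationary points. Both are controlled under the following assumption, which keeps the box at least one dispersion length upstream of the sensor.

**Assumption 3.2.** The set $\mathcal F=\mathcal S\times\mathcal L\times\mathcal T$ is a product of compact intervals, with $\mathcal S\subset(0,\infty)$. The reading times lie in a compact interval $I$ of positive length. For all $l\in\mathcal L$, $t\in\mathcal T$ and $\tau\in I$,

$$\tau>t\qquad\text{and}\qquad l_m-l\ge\sqrt{2D(\tau-t)}.$$

Let $\varrho$ be the ratio of the largest to the smallest such $\tau-t$. Let $H$ be the largest oscillation (maximum minus minimum) of $\log(C_{x'}/C_x)$ on $I$, over $x,x'\in\mathcal F$. Set

$$\kappa=8\varrho^5e^H,\qquad \nu=\frac{\kappa-1}{\kappa+1}<1.$$

The letters $\Gamma$ and $\Gamma_0$ denote constants depending only on the river parameters, $l_m$, $\mathcal F$ and $I$. The value of $\Gamma$ may change from line to line.

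**Definition 3.3.** A direction $d=(\dot s,\dot l,\dot t)$ is *admissible* at $x\in\mathcal F$ if $(l,t)+\varepsilon(\dot l,\dot t)\in\mathcal L\times\mathcal T$ for small $\varepsilon>0$. The point $x$ is *$\delta$-stationary* if $\langle\nabla F(x),d\rangle\ge-\delta\|d\|$ for all admissible $d$.

This is the usual first-order condition on the box when the bounds on the mass do not bind (see Remark 3.7). The key fact is that every difference of two curves is comparable, at all times at once, to a single admissible tangent.

**Proposition 3.4.** *Under Assumption 3.2, for all $x,x'\in\mathcal F$ there is a direction $d$, admissible at $x$ and with $\|d\|\le\Gamma_0$, such that*

$$\big|C_{x'}(\tau)-C_x(\tau)-\langle\nabla_xC_x(\tau),d\rangle\big|\le\nu\,\big|C_{x'}(\tau)-C_x(\tau)\big|\qquad\text{for all }\tau\in I.$$

Write $\|f\|_\omega^2=\sum_i\omega_if(\tau_i)^2$.

**Theorem 3.5.** *Under Assumption 3.2, let the readings be arbitrary real numbers and let $x$ be $0$-stationary. Then for every $x'\in\mathcal F$,*

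$$F(x)\le3\varrho^5e^H\,F(x')\qquad\text{and}\qquad\|C_x-C_{x'}\|_\omega\le\kappa\,\|c-C_{x'}\|_\omega .$$

*For positive readings and the loss $\sum_i\omega_i(\log C_x(\tau_i)-\log c_i)^2$, the first inequality holds with the factor $3\varrho^5$.*

Taking $x'=x^*$ bounds the error of every stationary fit by $\kappa$ times the noise, at every noise level. In particular, for exact data with $x^*\in\mathcal F$ and $w\ge3$, the location and time constraints create no false stationary point.

### 3.3 Performance Analysis

Let readings arrive at deterministic times $\tau_1,\dots,\tau_N\in I$, and put $\Psi^n(x)=(C_x(\tau_n)-c_n)^2$. An online algorithm chooses $x^n\in\mathcal F$ before seeing $c_n$. Its cumulative regret is

$$\mathfrak R(N)=\sum_{n=1}^N\Psi^n(x^n)-\min_{x\in\mathcal F}\sum_{n=1}^N\Psi^n(x).$$

With window size $N$, the window loss after $n$ readings is $F^n=N^{-1}\sum_{i\le n}\Psi^i$.

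**Theorem 3.6.** *Under Assumption 3.2, let $N\ge2$ and $c_n=C_{x^*}(\tau_n)+\xi_n$, where $x^*\in\mathcal F$. Let the $\xi_n$ be independent, with $\mathbb Ee^{\theta\xi_n}\le e^{\varsigma^2\theta^2/2}$ for all real $\theta$. Suppose that each $x^{n+1}$ is a $(1/N)$-stationary point of $F^n$. Then, with probability at least $1-\epsilon$,*

$$\mathfrak R(N)\le\Gamma\big(1+\varsigma^2\log(N/\epsilon)\big)\log N .$$

**Remark 3.7.** Theorem 3.6 applies to plain time-smoothed gradient descent from any starting point.

(i) Suppose the algorithm stops when its projected gradient has norm at most $\delta$, with positive coordinatewise step sizes $\eta$. Take one more projected step. At the new point, the first-order condition on the box holds with tolerance $(1+\beta\|\eta\|_\infty)\delta$, where $\beta$ is the smoothness constant. Indeed, the old projected gradient minus the old gradient lies in the normal cone at the new point.

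(ii) Suppose the readings lie in $[c_-,c_+]\subset(0,\infty)$. Choose $\mathcal S$ so wide that its smallest mass always predicts less than $c_-/2$, and its largest more than $2c_+$. On these two faces, each $\partial_s\Psi^n$ is bounded away from zero and pushes the mass inward. The mass bounds therefore do not bind once the tolerance is below $1/(\Gamma N)$.

## 4 General Sampling Designs

**Theorem 4.1.** *For a design with $w\ge4$ points, the following are equivalent.*

*(a) The points lie on a straight line in the $(y,\tau)$-plane.*

*(b) For every $x^*\in\Omega$ and all positive weights, the loss with exact data has no spurious local minimum in $\Omega$.*

*If (a) fails, the spurious minimum can be chosen to have a positive definite Hessian.*

The designs in (a) are a fixed sensor, a sensor moving at constant speed, and several sensors read at one instant. In the first two cases, a source and its mirror image across the sensor's path give the same readings after the mass is rescaled. This is why Section 3 is restricted to upstream sources.

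Theorem 4.1 lets the weights vary. The next result uses equal weights and holds for every true source and every placement of downstream sensors.

Let $l^*<l_1<\dots<l_M$ with $M\ge2$. Let $U$ be the set of sources with $l^*<l<l_1$ and $t>t^*$ whose curve meets the true curve twice at every sensor.

**Theorem 4.2.** *The set $U$ is open and contains a source at every position in $(l^*,l_1)\times(t^*,\infty)$. For every nonempty open $U_0\subset U$ and every $w\ge3$, there are $w$ reading times per sensor such that, with exact data and equal weights, the sum of the $M$ single-sensor losses has a spurious local minimum in $U_0$ with positive definite Hessian.*

By Theorem 3.1, each of the $M$ summands has $x^*$ as its only upstream stationary point.

Finally, let $v$ and $D$ be continuous functions of time, with $\inf D>0$. The ADE solution is then (1) with the products $v(\tau-t)$ and $D(\tau-t)$ replaced by $\int_t^\tau v$ and $\int_t^\tau D$.

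**Corollary 4.3.** *In this unsteady model, a fixed sensor has property (b) for all schedules of at least four readings in an interval $I$ if and only if $v/D$ is constant on $I$.*

## 5 Application

Huang, Jiang and Liu (2020) use $v=80$ m/min, $D=2430$ m²/min and $x^*=(1300,-22106,-215)$ for the Truckee River.

- If the search interval ends at least 5 km upstream of the sensor, the distance condition in Assumption 3.2 holds for all $\tau-t\le5144$ min, or about three and a half days.
- Their regret experiments use $w=1$. By Theorem 3.1, the exact fits then form a surface. With exact data, $w=3$ leaves the true source as the only upstream stationary point.
- The source $(1300e^{-30k},-19706,-185)$ is released 30 minutes later at the centre of the true plume. It has $b<b^*$, so its curve lies below the true one both early and late. Its curve lies above the true one when the common centre passes. It therefore belongs to $U$ for any sensors downstream of it, and pooling can create a false minimum about 2.4 km from the true site.

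These results suggest fitting one sensor first and using that fit to initialize the pooled problem.

## 6 Conclusion

For a single instantaneous release, a design is free of spurious local minima for all sources and weights exactly when it is collinear in space–time. For one fixed sensor, first-order stationarity already gives approximate global optimality and polylogarithmic regret.

The results assume one true release and known, spatially uniform coefficients. The factor $e^H$ can be very large for wide boxes, and the constants are not claimed to be optimal. Logarithmic residuals remove that factor. The minima in Section 4 arise for constructed weights or schedules and may be shallow. How often they occur for regularly spaced readings remains open.

## Appendix A. Supplements for Section 2

**Proof of Proposition 2.1.** Part (i) follows by differentiating (2). Formula (4) follows from $1/u'=(e^\zeta-1)/\Delta$ and $1/u=(1-e^{-\zeta})/\Delta$. Its concavity and monotonicity follow by differentiation, since $a\ge0$. This gives (iii) when $t\ne t'$. When $t=t'$, the log-ratio is a nonzero affine function of $\sigma$. ∎

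## Appendix B. Supplements for Section 3

Let $G(z,u)=(4\pi Du)^{-1/2}e^{-z^2/(4Du)}$. For a nonzero finite signed measure $\mu$, let $S(\mu)$ be its number of sign changes. This is the least $S$ such that $\mathbb R$ splits into $S+1$ intervals, single points allowed, on each of which $\mu$ has one sign. Let $Z(f)$ count the real zeros of $f$ with multiplicity. The following is the classical Descartes–Laguerre rule (Karlin, 1968).

**Lemma B.1.** *On any open interval of absolute convergence, $\Phi(\theta)=\int e^{\theta y}\mu(dy)$ has at most $S(\mu)$ zeros, counted with multiplicity. Also, $Z(G(\cdot,u)*\mu)\le S(\mu)$ for $u>0$.*

*Proof.* The case $S=0$ is clear. Otherwise, let $y_0$ separate two intervals of opposite sign. The measure $(y-y_0)\mu$ is nonzero and has fewer sign changes. Its transform is $e^{\theta y_0}(e^{-\theta y_0}\Phi)'$, so Rolle's theorem and induction apply. For the second claim, $(G*\mu)(z)$ is a positive function times the transform of $e^{-y^2/(4Du)}\mu$ at $\theta=z/(2Du)$. ∎

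**Proof of Theorem 3.1.** By (2), $C_{x_j}(\tau)=E\,q_j\,G(z_j,\tau-t_j)$, where $q_j,z_j>0$ and $(q_j,z_j,t_j)$ are coordinates for $x_j$. Take a stationary point with $K\le J$ distinct positions. Put $e=\sum_jC_{x_j}-C_{x^*}$, and order the readings so that $\tau_1<\dots<\tau_w$.

*Step 1: either the conclusion of (ii) holds, or $e$ has at most $2K$ zeros in $[\tau_1,\tau_w]$.*

Merge the terms of $e$ that have equal positions. If all terms cancel, the conclusion of (ii) holds and $e\equiv0$. Otherwise, $e/E$ is a combination of at most $K+1$ kernels with distinct positions and nonzero coefficients.

Run the heat equation on $\mathbb R$. For each of these kernels, add two atoms at $\pm z$ at its release time, each weighted by its coefficient. The first pair has no sign change, and each later pair adds at most four. By Lemma B.1, the evolution adds none.

At the last release time $\bar t$, the state is therefore a nonzero even measure $\mu$ with at most $4K$ sign changes and no atom at $0$. Its restriction to $(0,\infty)$ has at most $2K$ sign changes. For $\tau>\bar t$,

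$$e(\tau)/E=\int_0^\infty G(z,\tau-\bar t)\,\mu(dz).$$

Lemma B.1, with $y=z^2$ and $\theta=-1/(4D(\tau-\bar t))$, gives the claim.

*Step 2: a nonzero residual has at least $2K+1$ sign changes.*

Let $r_i=\omega_iE(l_m,\tau_i)e(\tau_i)$. Suppose $r\neq0$, and let $S$ be its number of sign changes. Define

$$\phi(z,t)=\sum_ir_i\,G(z,\tau_i-t),\qquad t<\tau_1 .$$

This is an exponential sum in $z^2$, so $Z(\phi(\cdot,t))\le2S$.

Stationarity gives $\phi=\phi_z=\phi_t=0$ at each $(z_j,t_j)$. Since $\phi_t=-D\phi_{zz}$, both $z_j$ and $-z_j$ are zeros of $\phi(\cdot,t_j)$ of multiplicity at least three.

Let the distinct fitted release times be $t^{(1)}>\dots>t^{(n)}$, carrying $K_1,\dots,K_n$ positions. Put $Z_i=Z(\phi(\cdot,t^{(i)}))$. A zero of multiplicity at least three contributes at most one sign change, so $\phi(\cdot,t^{(i)})$ has at most $Z_i-4K_i$ sign changes. The function $\phi(\cdot,t^{(i+1)})$ is its convolution with a Gaussian, so $Z_{i+1}\le Z_i-4K_i$. Also $Z_n\ge6K_n\ge4K_n+2$. Hence $2S\ge Z_1\ge4K+2$, as claimed.

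*Step 3: conclusion.* A nonzero residual would force $2K+1$ zeros of $e$, contradicting Step 1. This proves (i). If $w\ge2J+1$, an exact fit gives $e$ more than $2K$ zeros, so Step 1 proves (ii).

By Proposition 2.1(i), the map from $x\in\Omega_m$ to its readings has rank $\min(w,3)$ everywhere. The Hessian at $x^*$ is $2\sum_i\omega_i\nabla C_{x^*}(\tau_i)\nabla C_{x^*}(\tau_i)^\top$. These facts and (ii) prove (iii). ∎

**Proof of Proposition 3.4.** Regard $h=\log(C_{x'}/C_x)$ as a function of $\sigma$ on the interval corresponding to $I$. The main task is to find an admissible tangent $g$ of the form (3) with

$$g=\vartheta h,\qquad \vartheta>0,\qquad \sup\vartheta\le8\varrho^5\inf\vartheta. \tag{5}$$

Let $\Delta=t'-t$. If $\Delta=0$, take $(\dot b,\dot a,\dot t)=(b'-b,a'-a,0)$, which gives $g=h$. Assume from now on that $\Delta\ne0$.

*Step 1: derivatives.* Put $\chi=u'/u=1-\Delta\sigma\in[1/\varrho,\varrho]$. Then $h=b'-b-\frac12\log\chi-a'\sigma/\chi+a\sigma$, and

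$$h_\sigma=-(a'-a)-\Delta p,\qquad g_\sigma=-\dot a-\dot t\,q,$$

where

$$p=\frac1\chi\Big(\frac{a'}{u}+\frac{a'}{u'}-\frac12\Big),\qquad q=2a\sigma-\frac12,\qquad \chi^3p_\sigma=2a'+\frac{(\chi-1)u'}2 .$$

Assumption 3.2 gives $2\min(a,a')\ge\max(u,u')$. Therefore

$$\frac{a'\sigma(1+\chi)}{2\chi^2}\le p\le\frac{a'\sigma(1+\chi)}{\chi^2},\qquad a\sigma\le q\le2a\sigma .$$

If $\Delta>0$, then $\chi<1$ and $\chi^3p_\sigma\in[a',2a']$. If $\Delta<0$, then $\chi>1$ and $\chi^3p_\sigma\in[2a',2a'\chi]$. The following ranges result.

| | $2ap/(a'q)$ | $a'/p_\sigma$ | product |
|---|---|---|---|
| $\Delta>0$ | $[1,\ 4\varrho^2]$ | $[\varrho^{-3}/2,\ 1]$ | $[\varrho^{-3}/2,\ 4\varrho^2]$ |
| $\Delta<0$ | $[1/(2\varrho),\ 4]$ | $[1/2,\ \varrho^3/2]$ | $[1/(4\varrho),\ 2\varrho^3]$ |

In each case, the last interval contains $1$ and its endpoints have ratio at most $8\varrho^5$. Call this interval $W$. Since $p_\sigma>0$, the function $h$ is strictly convex or strictly concave.

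*Step 2: a chord without cancellation.* Suppose $h$ is convex; otherwise apply this step to $-h$. If $\min h\ge0$, let $\sigma_1=\sigma_2$ be the minimizer and let $L$ be the tangent line there. Otherwise, let $[\sigma_1,\sigma_2]=\{h\le0\}$ and let $L$ be the affine interpolant of $h$ at $\sigma_1$ and $\sigma_2$.

In the first case, $L$ and $h-L$ are nonnegative throughout the interval. In the second, both are nonpositive on $[\sigma_1,\sigma_2]$. Both are nonnegative outside it, because an endpoint with points beyond it is a zero of $h$. Thus $L$ and $h-L$ never have opposite signs.

*Step 3: the tangent.* Let $\bar p$ and $\bar q$ be the means of $p$ and $q$ over $[\sigma_1,\sigma_2]$, or their values if $\sigma_1=\sigma_2$. Choose

$$\dot a=a'-a,\qquad \dot t=\Delta\,\bar p/\bar q,$$

and choose $\dot b$ so that $g(\sigma_1)=h(\sigma_1)$. The location and time each move toward those of $x'$, so the direction is admissible.

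By construction, $g$ has the same chord or tangent $L$ as $h$. The interpolation remainder formula gives, at each $\sigma$,

$$g-L=\theta\,(h-L),\qquad \theta=\frac{2a\bar p}{\bar q\,p_\sigma(\tilde\sigma)},$$

for some $\tilde\sigma$ in the interval. The table shows that $\theta\in W$. By Step 2, $g=L+\theta(h-L)$ equals $h$ times a number between $1$ and $\theta$. This proves (5).

*Step 4: from logarithms to concentrations.* One has $C_{x'}-C_x=C_x\,h\int_0^1e^{rh}\,dr$, and the integral varies over $I$ by a factor of at most $e^H$. The directional derivative $C_xg$ therefore equals $C_{x'}-C_x$ times a positive function that varies by a factor of at most $\kappa$. Rescaling the direction by a positive constant puts this function in $[1-\nu,1+\nu]$.

Finally, by Proposition 2.1(i) and compactness, $\|d\|\le\Gamma\max_I|\langle\nabla C_x,d\rangle|$. The right side is at most $2\Gamma\max_I|C_{x'}-C_x|$, which is bounded on $\mathcal F\times\mathcal F$. ∎

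**Proof of Theorem 3.5.** Use the weighted inner product. Put $r=c-C_x$, $e=C_{x'}-C_x$ and $f=\langle\nabla C_x,d\rangle$, with $d$ from Proposition 3.4. Stationarity gives $\langle r,f\rangle\le0$. Hence $\langle r,e\rangle\le\langle r,e-f\rangle\le\nu\|r\|\|e\|$, and

$$F(x')=\|r-e\|^2\ge\|r\|^2-2\nu\|r\|\|e\|+\|e\|^2\ge(1-\nu^2)F(x).$$

Here $(1-\nu^2)^{-1}=(1+\kappa)^2/(4\kappa)\le3\varrho^5e^H$. The second inequality follows from

$$(1-\nu)\|e\|^2\le\langle e,f\rangle\le\langle e-r,f\rangle\le(1+\nu)\|r-e\|\|e\|.$$

For logarithmic residuals, the same argument uses (5) directly, so the factor $e^H$ is absent. ∎

**Proof of Theorem 3.6.** The passage from fitting error to prediction error below is the standard elliptical potential argument (Abbasi-Yadkori, Pál and Szepesvári, 2011; Russo and Van Roy, 2013). Proposition 3.4 allows it to be applied to arbitrary stationary points.

Write $e_x=C_x-C_{x^*}$ and $\|f\|_n^2=\sum_{i\le n}f(\tau_i)^2$. Consider the functions $e_x$ and $\langle\nabla C_x,d\rangle$ with $x\in\mathcal F$ and $\|d\|\le\Gamma_0$. They have a uniform $1/N$-net of size at most $\Gamma N^6$.

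Let $B=\Gamma(1+\varsigma^2\log(N/\epsilon))\ge1$. By sub-Gaussian tails and a union bound, the following hold with probability at least $1-\epsilon/2$: all $|\xi_i|\le\sqrt B/2$, and $|\sum_{i\le n}\xi_if(\tau_i)|\le\sqrt B\|f\|_n/2$ for all $n$ and all $f$ in the net. On this event, every $f$ in the class satisfies

$$\Big|\sum_{i\le n}\xi_if(\tau_i)\Big|\le\sqrt B\,(\|f\|_n+1)\qquad(n\le N). \tag{6}$$

Apply Proposition 3.4 from $x=x^{n+1}$ toward $x^*$. The resulting tangent $f$ satisfies $|f+e_x|\le\nu|e_x|$. Stationarity gives $2\sum_{i\le n}(e_x(\tau_i)-\xi_i)f(\tau_i)\ge-\Gamma_0$. With (6),

$$(1-\nu)\|e_x\|_n^2\le\sqrt B\,(2\|e_x\|_n+1)+\Gamma_0/2,$$

so $\|e_{x^{n+1}}\|_n^2\le\Gamma B$.

Now apply Proposition 3.4 from $x^*$ toward $x^{n+1}$, obtaining $d_n$. Put $\varphi_i=\nabla C_{x^*}(\tau_i)$ and $V_n=\mathrm{Id}+\sum_{i\le n}\varphi_i\varphi_i^\top$. Then $d_n^\top V_nd_n\le\Gamma B$, and by Cauchy–Schwarz,

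$$e_{x^{n+1}}(\tau_{n+1})^2\le\frac{\langle\varphi_{n+1},d_n\rangle^2}{(1-\nu)^2}\le\Gamma B\,\varphi_{n+1}^\top V_n^{-1}\varphi_{n+1}\le\Gamma B\log\frac{\det V_{n+1}}{\det V_n}.$$

The last step uses the boundedness of the $\varphi_i$. Summing gives $Q:=\sum_ne_{x^n}(\tau_n)^2\le\Gamma B\log N$.

Since $x^n$ is chosen before $\xi_n$, the variable $\exp[-\varsigma^{-2}(\sum_n\xi_ne_{x^n}(\tau_n)+Q/2)]$ has mean at most one. Thus, with probability at least $1-\epsilon/2$,

$$\sum_n\big(\Psi^n(x^n)-\xi_n^2\big)=Q-2\sum_n\xi_ne_{x^n}(\tau_n)\le2Q+2\varsigma^2\log(2/\epsilon).$$

This is immediate if $\varsigma=0$. Finally, (6) gives $\sum_n(\xi_n^2-\Psi^n(x))\le B+2\sqrt B$ for every $x\in\mathcal F$. Adding the last two bounds proves the theorem. ∎

## Appendix C. Supplements for Section 4

The following *persistence* property is used twice. Suppose a source $x$ fits some readings exactly, and their Jacobian at $x$ has rank three. Their loss then has a positive definite Hessian at $x$. Every sufficiently small $C^2$ perturbation of that loss has a nearby local minimum with positive definite Hessian.

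**Proof of Theorem 4.1, (a) ⇒ (b).** Let $x\in\Omega$ with $F(x)>0$, and put $h=\log(C_{x^*}/C_x)$. Suppose some directional derivative $g$ of $\log C_x$ has the sign of $h$ at every reading where $h\ne0$. Then the derivative of $F$ in that direction is

$$2\sum_i\omega_i\big(C_x(P_i)-c_i\big)C_x(P_i)\,g(P_i)<0,$$

so $x$ is not stationary.

If all readings are simultaneous, $h$ is a polynomial of degree at most two in $y$. Differentiating (2) shows that every such polynomial is a directional derivative, so take $g=h$.

Otherwise, the line is $y=y_0+v_0\tau$. Replace $y$, $l$ and $v$ by $y-y_0-v_0\tau$, $l-y_0-v_0t$ and $v-v_0$. This reduces the design to a fixed sensor. By Proposition 2.1(iii), $h$ has at most two zeros. A signed product of at most two linear factors in $\sigma$, one for each sign change, matches the sign of $h$. If $a>0$, this product is a directional derivative.

It remains to treat $a=0$. Varying $b$ and $t$ gives all affine functions of $\sigma$, so only the case of two sign changes remains. Call their times $\tau'$ and $\tau''$. If $t^*\le t$, then $h$ is monotone, by (4) with the roles exchanged or because it is affine in $\sigma$. Hence $t^*>t$. By (4), $h$ is positive between $\tau'$ and $\tau''$ and negative outside.

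For $\tilde t$ slightly larger than $t$, solve the two linear equations for $(\tilde b,\tilde a)$ that make the curve with parameters $(\tilde b,\tilde a,\tilde t)$ agree with $C_x$ at $\tau'$ and $\tau''$. The solution tends to $(b,0)$ as $\tilde t\downarrow t$. It satisfies $\tilde a>0$, since otherwise (4) would be strictly increasing and could not have two zeros. It therefore defines sources $\tilde x\to x$.

By strict concavity, $\log(C_{\tilde x}/C_x)$ has the same sign as $h$ at every reading. For $\tilde x$ close to $x$, each nonzero residual shrinks and each zero residual stays zero. Thus $x$ is not a local minimum.

**Proof of Theorem 4.1, (b) ⇒ (a).** Suppose the design is not collinear. Rescale space so that $2D=1$, and put

$$\Lambda_i(l,t)=-\frac12\log(\tau_i-t)-\frac{(y_i-l)^2}{2(\tau_i-t)},\qquad R_{ij}=\Lambda_i-\Lambda_j .$$

It suffices to find four design points $P_1,\dots,P_4$ and two positions $p,p^*$, earlier than all readings, such that:

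1. $R_{12}$ and $R_{32}$ take the same values at $p$ as at $p^*$;
2. their gradients are independent at $p$;
3. $R_{42}(p)\ne R_{42}(p^*)$.

Indeed, choose masses so that the resulting sources $x$ and $x^*$ agree at $P_2$. By (2), they agree at $P_1,P_2,P_3$, the Jacobian of these three readings has rank three at $x$, and the sources disagree at $P_4$. Give the first three readings weight one and all others a small positive weight. Persistence gives a local minimum near $x$. It is spurious because of $P_4$.

*Case 1: a single point $P_1$ is earliest.* Translate so that $P_1=(0,0)$. Choose $P_2$ and $P_3$ not collinear with $P_1$, and let $P_4$ be any other point. Since

$$\partial_lR_{32}(0,0)=y_3/\tau_3-y_2/\tau_2\ne0,$$

the level curves of $R_{32}$ near the origin are $u\mapsto(\ell(\alpha,u),-u)$, where $\ell$ is analytic and $\ell(\alpha,0)=\alpha$.

First, $R_{42}$ is not constant on the curve $\alpha=0$. If it were, the Jacobian determinant of $(R_{32},R_{42})$ would vanish along that curve. With $\sigma_i=1/(\tau_i-t)$ and $\eta_i=(y_i-l)\sigma_i$, twice this determinant is

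$$\det[\,1,\ \eta_i,\ \sigma_i\,]_{i=2,3,4}-(\eta_3-\eta_2)(\eta_4-\eta_2)(\eta_4-\eta_3). \tag{7}$$

If $\tau_2=\tau_3=\tau_4$, the first term is zero and the product never vanishes, a contradiction. Otherwise, the first term is independent of $l$, while the product is a nonconstant polynomial in $l$. The vanishing of (7) then makes $\ell(0,u)$ algebraic in $u$. Choose $i,j\in\{2,3,4\}$ with $\tau_i\ne\tau_j$. Constancy of $R_{ij}$ makes $\log\frac{\tau_i+u}{\tau_j+u}$ algebraic, which is impossible because it has infinitely many branches.

Next, along the level curves, $R_{12}$ has the form

$$\psi_\alpha(u)=-\frac12\log u-\frac{\alpha^2}{2u}+\Theta(\alpha,u),$$

where $\Theta$ is analytic near $(0,0)$. Fix a small $u_1>0$ such that $\psi_0'(u_1)\ne0$ and $R_{42}(\ell(0,u_1),-u_1)\ne R_{42}(0,0)$.

For $\alpha\ne0$, one has $\psi_\alpha(0+)=-\infty$. As $\alpha\to0$, $\psi_\alpha(\alpha^2)\to+\infty$ while $\psi_\alpha(u_1)$ stays bounded. Hence, for small $\alpha\ne0$, some $u_0\in(0,\alpha^2)$ satisfies $\psi_\alpha(u_0)=\psi_\alpha(u_1)$.

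Let $p$ and $p^*$ be the points of this level curve at $u_1$ and $u_0$. Condition 1 holds by construction. Conditions 2 and 3 hold for small $\alpha$ by continuity, since $p^*\to(0,0)$.

*Case 2: at least two points are earliest.* Translate so that two of them are $P_{1,2}=(\mp\gamma,0)$. Choose $P_3$ with $\tau_3>0$, and let $P_4$ be any other point.

The rays $(l,t)=(-Vu,-u)$, $u>0$, are regular level curves of $R_{12}=2\gamma l/t$. On such a ray, $2R_{i2}$ equals a constant plus

$$\psi_i(u)=\frac{\gamma^2}{u}-\log\Big(1+\frac{\tau_i}{u}\Big)-\frac{(y_i-V\tau_i)^2}{\tau_i+u},\qquad \psi_i(\infty)=0 .$$

One has $\psi_3(0+)=+\infty$, and $\psi_3(u)\to-\infty$ as $V\to\infty$ for each fixed $u$. For large $V$, $\psi_3$ therefore has a first zero $u_0$, and $u_0\to0$ as $V\to\infty$. The function

$$u^2\psi_3'(u)=-\gamma^2+\frac{\tau_3u}{\tau_3+u}+\frac{(y_3-V\tau_3)^2u^2}{(\tau_3+u)^2}$$

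is strictly increasing. Hence $\psi_3'(u_0)<0$, since otherwise $\psi_3$ would increase strictly after $u_0$ and could not tend to zero.

Moreover, $\psi_4(u_0)\ne0$ for large $V$:

- If $\tau_4=0$, then $\psi_4(u)=(\gamma^2-y_4^2)/u\ne0$.
- If $\tau_4=\tau_3$, then $\psi_4-\psi_3$ has no zero except for one value of $V$.
- Otherwise, $\psi_4(u_0)-\psi_3(u_0)=V^2(\tau_3-\tau_4+o(1))$.

Fix such a $V$. For large $u^*$, there is $u$ near $u_0$ with $\psi_3(u)=\psi_3(u^*)$. As $u^*\to\infty$, one has $u\to u_0$ and $\psi_4(u^*)\to0$. Thus $\psi_3'(u)\ne0$ and $\psi_4(u)\ne\psi_4(u^*)$ for large $u^*$. The points of the ray at $u$ and $u^*$ satisfy conditions 1–3. ∎

**Proof of Theorem 4.2.** Fix a position in $(l^*,l_1)\times(t^*,\infty)$. Put $\Delta=t-t^*$ and $\varepsilon=b^*-b$, and note that $b$ does not depend on the sensor. By (4), at sensor $m$,

$$\log\frac{C_x}{C_{x^*}}=K_m(\zeta)-\varepsilon,\qquad K_m(\zeta)=\frac\zeta2-\frac{a_m(e^\zeta-1)}\Delta+\frac{a_m^*(1-e^{-\zeta})}\Delta ,$$

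where $0<a_m<a_m^*$ and $\sigma=(e^\zeta-1)/\Delta$.

The function $K_m$ is strictly concave, with $K_m(0)=0$, $K_m'(0)>0$ and $K_m(\infty)=-\infty$. Therefore $U$ is given by

$$0<\varepsilon<\min_m\max_{\zeta>0} K_m(\zeta).$$

It is open and connected, and it contains a source at every stated position. The two crossing values $\sigma_m^\pm$ are analytic on $U$.

Suppose the Jacobian of the readings at all $2M$ crossings has rank less than three at $x$. By (3), for some nonzero $(\dot b,\dot l,\dot t)$, the polynomial

$$\dot b+\Big(\frac{\dot l z_m}{2D}+\frac{\dot t}2\Big)\sigma-\frac{\dot t z_m^2}{4D}\sigma^2$$

vanishes at $\sigma_m^\pm$ for every $m$. This forces $\dot t\neq0$. The formula for the sum of the roots then shows that

$$Q_m:=z_m(\sigma_m^++\sigma_m^-)-2D/z_m$$

equals $2\dot l/\dot t$ for every $m$. So the rank is three wherever $Q_1\ne Q_2$.

To see that $Q_1\not\equiv Q_2$, let $\varepsilon\downarrow0$. The crossings tend to $\zeta=0$ and to the positive zero $\zeta_m$ of $K_m$. With $\sigma_m=(e^{\zeta_m}-1)/\Delta$,

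$$Q_m\to\frac{4D}{z_m}\Big(a_m\sigma_m-\frac12\Big),\qquad a_m\sigma_m\ge\frac{\zeta_m}{2}.$$

Now let $l\uparrow l_1$ with $t$ fixed. Then $a_1\to0$ and $\zeta_1\to\infty$, so the limit of $Q_1$ diverges, while that of $Q_2$ stays bounded. By analyticity, $Q_1\ne Q_2$ on a dense subset of $U$.

Choose $x\in U_0$ in this subset, and read each sensor at its two crossing times. Add $w-2$ readings per sensor at distinct times beyond $T$. By (2) and $\lambda\ge0$, their contribution to the loss tends to zero in $C^2$ near $x$ as $T\to\infty$. Persistence gives a local minimum in $U_0$ with positive definite Hessian. It is released later than $x^*$, so by Proposition 2.1(iii) it cannot fit three readings at any sensor. It is therefore spurious. ∎

**Proof of Corollary 4.3.** Use the coordinates $Y=y-\int_0^\tau v$ and $T=\int_0^\tau D$ for both readings and sources. This change is a homeomorphism of the plane. Absorb the factors involving $e^{-k\tau}$ into the weights and $e^{kt}$ into the mass. The model becomes (1) with $v=k=0$ and $D=1$.

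The sensor now follows a path with slope $dY/dT=-v/D$. Every four points of this path are collinear exactly when the slope is constant, and Theorem 4.1 completes the proof. ∎
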